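# Preserving the Mean, Moving the Effect: Worst-Case Omitted Variable Bias for the Average Partial Effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robustness values grade an omitted confounder by its partial $R^2$ with the treatment and with the outcome. They were derived for a regression coefficient, and Ratkovic (2020) reports them for the average partial effect. We determine how far a confounder can move the latter, working within a covariate profile and with an outcome mean that is linear in the treatment. First, when the confounder has zero $R^2$ with the treatment and the residuals satisfy an inverse moment condition, the identified set is exactly the range of a planar optimal transport problem. Second, suppose that the two residuals are independent, the outcome residual has four moments, and the treatment residual has a bounded density that is continuous and positive at zero. With $R^2$ budgets $r_T,r_Y$ and a small floor $\delta$ on the treatment's conditional standard deviation, the worst standardized bias is, up to constants,

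$$\log\Big(1+\sqrt{r_Y/\delta}\Big)+\delta^{-1}\min\big\{r_T^{1/3},\,r_T^{1/6}r_Y^{1/2}\big\}.$$

We find the leading constant in two regimes. For normal residuals and $r_T=0$, the worst bias is asymptotic to $\sqrt{2/(\pi e)}\,\log(r_Y/\delta)$ as $r_Y/\delta\to\infty$. Third, under the conditions of the second result, the robustness value is zero when no floor is assumed. If $r_T=0$ and the treatment is log-concave given the confounder, however, the residual density at zero bounds the bias without any floor.

**Key Words:** average partial effect, sensitivity analysis, positivity, partial identification, optimal transport

## 1 Introduction

A regression coefficient weights each unit's treatment effect by the variance of its treatment (Angrist and Pischke, 2009; Aronow and Samii, 2016). Ratkovic (2020) calls the resulting gap from the unweighted average *treatment variance bias*, and proposes to remove it by learning how the variance depends on observed covariates. He then offers two diagnostics: the robustness values of Cinelli and Hazlett (2020) for omitted confounders, and a residual kurtosis plot for positivity.

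An omitted variable can bring treatment variance bias back. It can do so without moving the mean of the treatment, and a robustness value treats such a variable as harmless. We ask what any sensitivity analysis built on these inputs can guarantee for the average partial effect.

We make three contributions, all within a covariate profile and in Ratkovic's outcome model, where the conditional mean is linear in the treatment.

First, we find the exact identified set under confounders that preserve the treatment mean. The result needs an inverse moment condition, which holds for a count treatment with a non-integer mean. When the residuals are independent, the set is a single point only for a binary treatment.

Second, for continuous treatments with independent residuals, we give matching upper and lower bounds on the bias under a density and a moment condition. The bounds are functions of both $R^2$ values and of a positivity floor. With zero treatment $R^2$, the bias diverges only logarithmically as the floor falls, while the existing Cauchy–Schwarz bound diverges polynomially. We also find the constant multiplying the logarithm.

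Third, in this continuous setting, we derive the order of the correct robustness value. For confounders that preserve the treatment mean, we show that log-concavity can replace the floor.

We set out the problem and review existing work next. The bounds and an example follow, and the proofs are in the appendices.

## 2 Preliminaries

### 2.1 The Average Partial Effect

We observe an outcome $Y$, a treatment $T$ and covariates $X$, with no interference. The partial effect at a covariate profile is

$$\theta(X)=\frac{\mathrm{Cov}(Y,T\mid X)}{\mathrm{Var}(T\mid X)},$$

and the average partial effect is $E\,\theta(X)$. If ignorability also requires an unobserved variable $U$, the causal target is $E\,\theta(X,U)$, defined by conditioning on both.

We fix a profile $X=x$ and suppress it. Let $\sigma_TV$ be the centered treatment and $\sigma_Y\varepsilon$ the residual from regressing $Y$ on $T$, with $\sigma_T,\sigma_Y>0$ chosen so that

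$$EV=E\varepsilon=EV\varepsilon=0,\qquad EV^2=E\varepsilon^2=1 .$$

### 2.2 Omitted Confounders

A *confounder* is any variable $U$ jointly distributed with $(V,\varepsilon)$. We call each of its values a *stratum*, and write

$$m=E(V\mid U),\quad s^2=\mathrm{Var}(V\mid U),\quad \tau=\frac{\mathrm{Cov}(\varepsilon,V\mid U)}{s^2},\quad g=E(\varepsilon\mid V,U).$$

**Assumption 1 (Admissible Confounders)**

1. *Positivity.* $s>0$ almost surely, and $E|\tau|<\infty$.
2. *Linearity.* $g=a+\tau V$ for some $a=a(U)$.

The second part is the outcome model in Equation 12 of Ratkovic (2020), with $U$ added to the covariates. As there, the distribution of the treatment is unrestricted. Every such law is compatible with ignorability given $U$: generate the potential outcomes by applying the conditional quantile functions of $Y$ to an independent uniform variable.

The causal effect at the profile equals $\theta(x)+(\sigma_Y/\sigma_T)\,b(U)$, where

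$$b(U)=E\tau$$

is the *standardized bias*. If $(V,\varepsilon)$ has the same law at every profile, and the restrictions below are imposed profile by profile, multiplying our bounds by $E(\sigma_Y/\sigma_T)$ gives those for the average partial effect.

### 2.3 The Strength of a Confounder

We measure strength by

$$R_T^2=Em^2,\qquad R_Y^2=Eg^2 .$$

When $E(\varepsilon\mid V)=0$, these are the nonparametric partial $R^2$ values of $U$ with the treatment and the outcome. They are at least as large as the linear ones. Our object of study is

$$B(\delta,r_T,r_Y)=\sup\big\{b(U):\ U\text{ admissible},\ s\ge\delta,\ R_T^2\le r_T,\ R_Y^2\le r_Y\big\}.$$

Negative biases are handled by replacing $\varepsilon$ with $-\varepsilon$.

All of these confounders produce the same observed data. At every sample size, therefore, every estimator has worst-case mean absolute error of at least half the range of attainable effects.

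## 3 Existing Sensitivity Analyses and Related Work

### 3.1 Robustness Values

Cinelli and Hazlett (2020) bound the standardized bias of a regression coefficient by $\sqrt{r_Yr_T/(1-r_T)}$. For a standardized effect of size $f$, their robustness value is the smallest common budget that can erase it, namely $\frac12(\sqrt{f^4+4f^2}-f^2)$. This is about $f$ when $f$ is small. These statements are correct for the coefficient, but we will see that they do not transfer to the average partial effect.

### 3.2 Cauchy–Schwarz Bounds

The closest work is Chernozhukov et al. (2022), who bound omitted variable bias for general linear functionals. Since $b=E[g\{(V-m)/s^2-V\}]$, their argument gives

$$|b|\le R_Y\sqrt{E\,s^{-2}-1}.\tag{1}$$

They treat the second factor as a sensitivity parameter. It is not controlled by $R_T^2$. The construction in Appendix B has $R_T^2=0$ and $Es^{-2}$ of order $1/\delta$, so (1) can give nothing better than order $\sqrt{r_Y/\delta}$. When that quantity is large, we show that the truth is of the order of its logarithm.

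### 3.3 Sharp Bounds and Borrowed Tools

Other bounds restrict the confounder in different ways. See Dorn and Guo (2023) for binary treatments, and Jesson et al. (2022) and Zhang (2026) for continuous ones. We know of no earlier matching bounds for the average partial effect in terms of $R^2$ values.

Several of our tools are established. Mean-zero laws decompose into mean-zero two-point laws, and Pinelis (2009) studies extremal decompositions. Galichon and Henry (2011) use optimal transport for set identification. The duality behind our constant is of the kind found in unbalanced transport (Chizat et al., 2018; Liero, Mielke and Savaré, 2018). Graham and Powell (2012) show how units with little treatment variation make average slopes irregular in panels. Appendix D uses a standard crossing argument for log-concave densities (see, e.g., Fradelizi, 1999).

## 4 The Bounds

### 4.1 An Overview

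Suppose the treatment residual has a positive density at zero. The units with $|V|$ of order $x$ have probability of order $x$. A confounder can give them slopes of order $1/x$ while changing their mean outcomes by only a constant. Each scale between $\delta$ and $1$ can thus add a constant to the bias, which produces a logarithm.

A confounder that may also shift the treatment mean can place narrow strata side by side. Filling $[-w,w]$ yields about $w/\delta$ of them and costs about $w^3$ in $R_T^2$, which produces a cube root.

### 4.2 An Exact Identified Set

Let $M_+$ and $M_-$ be the law of $(V,\varepsilon)$, weighted by $|V|$ and restricted to $V>0$ and $V<0$ respectively. They have equal mass. For a coupling $\Pi$ of the two, with coordinates $(v,y)$ and $(v',y')$, put

$$J(\Pi)=\int\frac{y-y'}{v\,|v'|}\,d\Pi .$$

Let $N_+$ be the image of $M_+$ under $\xi=(1,y)/v$, and $N_-$ the image of $M_-$ under $\zeta=(-y',1)/|v'|$. Write $W_2^2(N_+,N_-)$ for the minimum of $\int|\xi-\zeta|^2$ over their couplings.

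**Proposition 1 (Exact Bounds)** *Suppose $E\{(1+\varepsilon^2)/|V|\}<\infty$. The biases of admissible confounders with $R_T^2=0$ are exactly the values $J(\Pi)$. They form a compact interval with upper endpoint*

$$\frac12\left\{E\,\frac{1+\varepsilon^2}{|V|}-W_2^2(N_+,N_-)\right\}.$$

*If $V$ takes two values, the interval is $\{0\}$. If $V$ takes more than two values and is independent of $\varepsilon$, then zero lies in its interior.*

*Proof:* See Appendix A.

For finitely supported data, each endpoint is a single transportation linear program. Neither a floor nor an outcome budget is required.

### 4.3 Continuous Treatments

**Assumption 2 (Residuals)** *$V$ and $\varepsilon$ are independent. $V$ has a bounded density $p$ that is continuous and positive at zero. The law $F$ of $\varepsilon$ has a finite fourth moment.*

Below, $\lesssim$ and $\asymp$ hide positive constants that depend only on $p$ and $F$, and $\sim$ means that a ratio tends to one.

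**Proposition 2 (The Order of the Worst Bias)** *Under Assumption 2, there is $\delta_0>0$ such that, uniformly over $0<\delta\le\delta_0$ and $r_T,r_Y\in[0,1]$,*

$$B(\delta,r_T,r_Y)\asymp\log\Big(1+\sqrt{r_Y/\delta}\Big)+\frac{\min\{r_T^{1/3},\ r_T^{1/6}r_Y^{1/2}\}}{\delta}.\tag{2}$$

*The lower bound is attained by a confounder with finitely many values, given each of which the treatment has a density.*

*Proof:* See Appendix B.

To state the leading constants, define

$$K(F)=\inf\ \frac12\int(\phi^2+\psi^2)\,dF .$$

The infimum runs over nonnegative functions with $\phi(y)\psi(y')\ge y-y'$ for all $y,y'$ in a set of $F$-probability one.

**Proposition 3 (Leading Constants)** *Suppose Assumption 2 holds and $0<r_Y\le1$.*

*(a) If $r_Y/\delta\to\infty$, then*

$$B(\delta,0,r_Y)\sim p(0)\,K(F)\,\log(r_Y/\delta).$$

*For normal $F$, $K(F)=2/\sqrt e$. If $V$ is also normal, then $p(0)K(F)=\sqrt{2/(\pi e)}\approx0.484$.*

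*(b) If $r_T\to0$ and both $\delta$ and $r_Y$ are $o(r_T^{1/3})$, then*

$$B(\delta,r_T,r_Y)\sim\{12\,p(0)^2\,r_T\}^{1/6}\,r_Y^{1/2}/\delta .$$

*Proof:* See Appendix C.

#### 4.3.1 Scope Conditions

The upper bound in Proposition 2 uses neither linearity nor independence. It needs only that $p(v)E(1+\varepsilon^4\mid V=v)$ be bounded. Proposition 1 and the upper bound in Proposition 3(a) do use linearity.

The lower bounds hold for *every* observed law satisfying Assumption 2, including homoskedastic normal data. The confounders involved change the shape of the treatment distribution as well as its variance. Proposition 4 shows that, when $R_T^2=0$, some asymmetry is necessary.

### 4.4 Diagnostics

Orient the outcome so that the standardized observed effect $\theta(x)\sigma_T/\sigma_Y$ equals $-f<0$. The robustness value appropriate to the partial effect is

$$RV(\delta,f)=\inf\{r\in[0,1]:B(\delta,r,r)\ge f\}.$$

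**Corollary 1 (Robustness Values)** *Suppose Assumption 2 holds.*

*(a) With no floor, for any $r_Y>0$, every real number is the bias of an admissible finite-valued confounder with $R_T^2=0$ and $R_Y^2\le r_Y$.*

*(b) Uniformly over $0<f\le1$ and sufficiently small $\delta$,*
$$RV(\delta,f)\asymp\min\{f^2\delta,\ (f\delta)^{3/2}\}.$$

*(c) For fixed $f>0$, as $\delta\to0$,*
$$RV(\delta,f)\sim\{12p(0)^2\}^{-1/4}(f\delta)^{3/2}.$$

*Proof:* See Appendix C.

If positivity means only a positive conditional variance, as in Ratkovic (2020), the robustness value is therefore zero. With a fixed small floor, a small effect has a robustness value of order $f^2$, where the regression formula reports order $f$.

No diagnostic can reveal these confounders, since they leave the law of the data unchanged. In particular, residuals with zero excess kurtosis offer no protection. The treatment residual enters the constants of Proposition 3 only through its density at zero. Under a shape restriction, the same quantity gives a bound with no floor.

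**Proposition 4 (Shape Restrictions)** *Suppose Assumptions 1 and 2 hold and $R_T^2=0$. If $V$ is symmetric in every stratum, then $b=0$. If $V$ has a log-concave density in every stratum, then*

$$|b|\le \mathrm{Ei}(1)\,p(0)\,E|\varepsilon|,\qquad \mathrm{Ei}(1)=\mathrm{p.v.}\!\int_{-\infty}^1\frac{e^t}{t}\,dt\approx1.895 .$$

*Proof:* See Appendix D.

For normal residuals, this bound is $\mathrm{Ei}(1)/\pi\approx0.603$.

## 5 An Illustrative Example

Bias can arise far from any failure of positivity. Take a count treatment, an outcome in $\{-1,1\}$, and a binary confounder.

| | $U=1$ | $U=2$ |
|---|---|---|
| Population share | $4/7$ | $3/7$ |
| Treatment values | $1,\ 3$ | $0,\ 3$ |
| Their probabilities | $1/2,\ 1/2$ | $1/3,\ 2/3$ |
| Mean outcome at each | $0,\ 1$ | $0,\ -1$ |
| Treatment mean | $2$ | $2$ |
| Treatment variance | $1$ | $2$ |
| Slope | $1/2$ | $-1/3$ |

Each stratum places mass $2/7$ at $T=3$. In the observed data, then, the outcome is a fair coin independent of the treatment. The confounder has zero $R^2$ with the treatment, so the regression bound on its bias is zero. Yet the average partial effect is $\frac47\cdot\frac12-\frac37\cdot\frac13=\frac17$.

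In the original units $v=1$ always, so $J(\Pi)=\int y/|v'|\,d\Pi$. This is largest when $y=1$ is matched with $|v'|=1$. Proposition 1 therefore gives the identified set $[-1/7,1/7]$.

For the turnout of white residents, Ratkovic (2020, Figure 7) reports a robustness value of 3.37% and an extreme-scenario value of 0.16%. We have not reanalyzed those data. If their residuals satisfy Assumption 2, both thresholds are zero for the average partial effect until a further restriction, such as a floor or a shape condition, is imposed.

## 6 Conclusion

Moving from a regression coefficient to the average partial effect changes what a sensitivity analysis must assume. Under our conditions, two $R^2$ values give no bound on the bias for a continuous treatment. Adding a floor on the treatment's standard deviation gives the bound (2), whose order cannot be improved.

We have not found the leading constants in the remaining regimes of (2), and we do not know whether the constant in Proposition 4 is best possible. Our bounds concern the population, so their estimation remains open, as does the case with interference.

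## References

Angrist, Joshua D. and Jörn-Steffen Pischke. 2009. *Mostly Harmless Econometrics.* Princeton University Press.

Aronow, Peter and Cyrus Samii. 2016. "Does Regression Produce Representative Estimates of Causal Effects?" *American Journal of Political Science* 60(1):250–267.

Chernozhukov, Victor, Carlos Cinelli, Whitney Newey, Amit Sharma and Vasilis Syrgkanis. 2022. "Long Story Short: Omitted Variable Bias in Causal Machine Learning." arXiv:2112.13398.

Chizat, Lénaïc, Gabriel Peyré, Bernhard Schmitzer and François-Xavier Vialard. 2018. "Unbalanced Optimal Transport: Dynamic and Kantorovich Formulations." *Journal of Functional Analysis* 274(11):3090–3123.

Cinelli, Carlos and Chad Hazlett. 2020. "Making Sense of Sensitivity: Extending Omitted Variable Bias." *Journal of the Royal Statistical Society, Series B* 82(1):39–67.

Dorn, Jacob and Kevin Guo. 2023. "Sharp Sensitivity Analysis for Inverse Propensity Weighting via Quantile Balancing." *Journal of the American Statistical Association* 118(544).

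Fradelizi, Matthieu. 1999. "Hyperplane Sections of Convex Bodies in Isotropic Position." *Beiträge zur Algebra und Geometrie* 40(1):163–183.

Galichon, Alfred and Marc Henry. 2011. "Set Identification in Models with Multiple Equilibria." *Review of Economic Studies* 78(4):1264–1298.

Graham, Bryan S. and James L. Powell. 2012. "Identification and Estimation of Average Partial Effects in 'Irregular' Correlated Random Coefficient Panel Data Models." *Econometrica* 80(5):2105–2152.

Jesson, Andrew et al. 2022. "Scalable Sensitivity and Uncertainty Analyses for Causal-Effect Estimates of Continuous-Valued Interventions." *Advances in Neural Information Processing Systems* 35.

Liero, Matthias, Alexander Mielke and Giuseppe Savaré. 2018. "Optimal Entropy-Transport Problems and a New Hellinger–Kantorovich Distance between Positive Measures." *Inventiones Mathematicae* 211:969–1117.

Pinelis, Iosif. 2009. "Optimal Two-Value Zero-Mean Disintegration of Zero-Mean Random Variables." *Electronic Journal of Probability* 14:663–727.

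Ratkovic, Marc. 2020. "Relaxing Assumptions, Improving Inference: Utilizing Machine Learning for Valid Causal Inference." Manuscript, May 31.

Villani, Cédric. 2009. *Optimal Transport: Old and New.* Springer.

Zhang, Junzhe. 2026. "Sharp Bounds on Continuous Treatment Effects under Unobserved Confounding." arXiv:2610.33278.

## A Proof of Proposition 1

Throughout the appendices, let

$$\ell(y)=\frac{\operatorname{sgn}y-E\operatorname{sgn}\varepsilon}{E|\varepsilon|},\qquad \gamma_0=\tfrac12E|\varepsilon|\le\tfrac12 .$$

Then $E\ell(\varepsilon)=0$, $E\varepsilon\ell(\varepsilon)=1$ and $|\ell|\le1/\gamma_0$.

**From confounders to couplings.** Let $U$ be admissible, with $m=0$ and $V\neq0$ almost surely. Restrict the conditional law of $(V,\varepsilon)$ given $U$ to $V>0$ and to $V<0$, and call the results $Q_+$ and $Q_-$. Put

$$\mu=\int v\,dQ_+=\int|v'|\,dQ_->0,\qquad \nu_U=Q_+\otimes Q_-/\mu .$$

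The masses of $Q_\pm$ sum to one. Together with linearity, this gives

$$\int(v-v')\,d\nu_U=1,\qquad \int_D(y-y')\,d\nu_U=\tau\int_D(v-v')\,d\nu_U\tag{3}$$

for every set $D$ defined by $(v,v')$ alone.

The integrand of $J$ is $\langle\xi,\zeta\rangle$, and every coupling satisfies

$$\int(|\xi|^2+|\zeta|^2)\,d\Pi=E\{(1+\varepsilon^2)/|V|\}<\infty.\tag{4}$$

So $J$ converges absolutely. The measure $\Pi=E[\,v|v'|\,\nu_U]$ couples $M_+$ and $M_-$, and (3) gives $J(\Pi)=E\tau$.

**From couplings to confounders.** Given $\Pi$, draw $U=(v,y,v',y')$ from the probability measure $(1/v+1/|v'|)\Pi$. Set $(V,\varepsilon)=(v,y)$ with probability $|v'|/(v+|v'|)$, and set it to $(v',y')$ otherwise. The resulting law is $M_+/v+M_-/|v'|$, which is the observed one.

Each stratum has mean zero and two treatment values, so linearity holds. Its slope is $(y-y')/(v+|v'|)$, which is integrable by (4). Hence $b(U)=J(\Pi)$.

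**The interval.** $J$ is affine on a convex set, so its range is an interval. Optimal couplings exist for the costs $|\xi\mp\zeta|^2$ (Villani, 2009, Theorem 4.1), so both endpoints are attained. Expanding $|\xi-\zeta|^2$ and using (4) gives the formula.

If $V$ takes two values, then $v|v'|$ is constant and $J$ depends only on the marginals. Its value is the bias of a constant $U$, which is zero.

Finally, let $V$ take more than two values and be independent of $\varepsilon$. After reflecting $V$ if necessary, its negative values are nondegenerate. A centered and scaled indicator then gives a function $k(v')$ with $|k|\le\gamma_0$, $\int k\,dM_-=0$ and $\int k/|v'|\,dM_->0$. Multiplying the product coupling by $1\pm\ell(y)k(v')$ preserves its marginals and gives

$$J=\pm\frac{2P(V>0)}{E|V|}\int\frac{k}{|v'|}\,dM_-\ne0.\qquad\blacksquare$$

## B Proof of Proposition 2

### B.1 The Upper Bound

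Put $\kappa=|\tau|s$ and $d^2=m^2+s^2=E(V^2\mid U)$. By Cauchy–Schwarz,

$$\kappa^2\le E(g^2\mid U)\le E(\varepsilon^2\mid U),$$

so $E\kappa^2\le r_Y$.

**Lemma 1** *For all $x>0$,*

$$E[1+\kappa^4;\,d\le x]\lesssim x,\qquad E[\kappa;\,d\le x]\lesssim\min\{x,\sqrt{xr_Y}\}.$$

*If $m=0$ and $s\ge\delta$, then also $E\tau^4\lesssim\delta^{-3}$.*

*Proof.* Let $\omega=(1+V^2/x^2)^{-1}$, so that $E(1/\omega\mid U)=1+d^2/x^2$. Cauchy–Schwarz gives

$$1\le E(\omega\mid U)\,(1+d^2/x^2),\qquad \kappa^4\le E(\varepsilon^4\omega\mid U)\,(1+d^2/x^2).$$

Since $\int(1+v^2/x^2)^{-1}dv=\pi x$, it follows that

$$E\,\frac{1+\kappa^4}{1+d^2/x^2}\le E(1+\varepsilon^4)\omega\lesssim x .$$

This proves the first claim. The second follows from $\kappa\le1+\kappa^4$ and from Cauchy–Schwarz. For the third, take $x=\delta$ and note that $\kappa^4/(1+s^2/\delta^2)\ge\tau^4\delta^4/2$. ∎

We have $|b|\le E(\kappa/s)$. Let $G=\{|m|>s\}$. Off $G$, we have $\delta\le d\le\sqrt2s$. Summing over the ranges $2^{j-1}\delta\le d<2^j\delta$,

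$$E[\kappa/s;\,G^c]\lesssim\sum_{j\ge1}\min\Big\{1,\sqrt{r_Y/(2^j\delta)}\Big\}\lesssim\log\Big(1+\sqrt{r_Y/\delta}\Big).\tag{5}$$

If $r_T=0$, then $G$ is null. Otherwise put $w=r_T^{1/3}$. On $G$ we have $d^2\le2m^2$, so $P(G,\,d>x)\le2w^3/x^2$. With Lemma 1, this gives

$$P(G)\le P(d\le w)+2w\lesssim w,\tag{6}$$

and hence $E[\kappa;G]\lesssim\sqrt{wr_Y}$. Hölder's inequality on the ranges $2^{j-1}w<d\le2^jw$ also gives

$$E[\kappa;G]\lesssim w+\sum_{j\ge1}(2^jw)^{1/4}(4^{-j}w)^{3/4}\lesssim w .$$

Since $s\ge\delta$, we conclude that $E[\kappa/s;G]\lesssim\min\{w,\sqrt{wr_Y}\}/\delta$. Adding (5) proves the upper bound.

### B.2 The Lower Bound

**Lemma 2** *Take any joint law of $(V,U)$ and any function $g(V,U)$ with $|g|\le\gamma_0$ and $E(g\mid V)=0$. Then there is $\varepsilon\sim F$, independent of $V$, with $E(\varepsilon\mid V,U)=g$.*

*Proof.* Given $(V,U)$, draw $\varepsilon$ from $(1+g\ell)\,dF$. ∎

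Write $[z]$ for a unit mass at $z$. A *block* with center $m$ and scale $x$ consists of four strata. Each is obtained by integrating the measure below over $t\in[x,2x]$ and translating by $m$.

| Measure | $g(v)$ |
|---|---|
| $[t]+[-t]$ | $\gamma(v-m)/(2x)$ |
| $[2t]+[-2t]$ | $-\gamma(v-m)/(8x)$ |
| $\frac{t}{2x}\big([t]+\frac12[-2t]\big)$ | $-\gamma$ |
| $\frac{t}{2x}\big([-t]+\frac12[2t]\big)$ | $\gamma$ |

A block has the following properties.

- Each stratum has a density, has mean $m$, and is supported in $x\le|v-m|\le4x$. Its variance is therefore at least $x^2$.
- The four densities sum to at most $2$, and $|g|\le\gamma$.
- The $g$-weighted masses cancel at each of $\pm t$ and $\pm2t$, so $E(g\mid V)=0$.
- The sum of mass times slope is $2x\cdot\frac{\gamma}{2x}-2x\cdot\frac{\gamma}{8x}=\frac34\gamma$, at every scale.

Choose $\eta_0\le1/2$ and $0<c\le1/4$ with $p\ge2c$ on $[-\eta_0,\eta_0]$, and put $\delta_0=\eta_0/4$. Suppose $N$ blocks with scales of at least $\delta$ fit without overlap in $[-\eta,\eta]$, where $\eta\le\eta_0$, and have total first moment zero. Multiply their measures by $c$, so that their total mass is at most $\eta$.

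Put the rest of the law of $V$ in one stratum with $g=0$. This stratum has mean zero and variance at least $1-\eta_0^2\ge3/4$. Taking $\gamma=\gamma_0\min\{1,\sqrt{r_Y/\eta}\}$, Lemma 2 yields an admissible confounder with

$$s\ge\delta,\qquad R_Y^2\le r_Y,\qquad R_T^2\le\eta^3,\qquad b=\tfrac34c\gamma N .$$

*Nested blocks.* Take $\eta=\max\{4\delta,\eta_0r_Y\}$, all centers zero, and scales $\delta,4\delta,\dots,4^{N-1}\delta$, where $N=\lfloor\log_4(\eta/\delta)\rfloor\ge1$. Then $R_T^2=0$. If $\eta=4\delta$, we have $\gamma\asymp\sqrt{r_Y/\delta}$. Otherwise $\gamma=\gamma_0$ and $N\asymp\log(r_Y/\delta)$. In both cases $b$ has the order of the first term of (2).

*Adjacent blocks.* Take $\eta=\eta_0w$, so that $\eta^3\le r_T$. If $\eta\ge4\delta$, place $N=\lfloor\eta/(4\delta)\rfloor$ blocks of scale $\delta$ side by side, symmetrically about zero. Then $b\gtrsim\min\{w,\sqrt{wr_Y}\}/\delta$, which is the second term of (2). If $\eta<4\delta$, the second term is at most a constant multiple of the first. ∎

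## C Proofs of Proposition 3 and Corollary 1

### C.1 The Constant $K(F)$

Fix $\epsilon>0$. Partition the line into finitely many cells with $F$-masses $F_i>0$ and conditional means $y_i$. Let $\Delta(y)$ be $y$ minus its cell mean, and choose the partition so that $\int\Delta^2dF\le\epsilon^2$. Let $\bar F$ put mass $F_i$ at $y_i$.

**Lemma 3** *We have*

$$K(\bar F)=\max\Big\{\sum_{i,j}(y_i-y_j)_+\sqrt{A_{ij}A'_{ij}}\ :\ A,A'\ge0,\ \sum_jA_{ij}\le F_i,\ \sum_iA'_{ij}\le F_j\Big\}.\tag{7}$$

*Moreover $K(\bar F)\le K(F)$, and some pair $\phi,\psi$ of at most linear growth is feasible for $F$ with value at most $K(\bar F)+2\epsilon$.*

*Proof.* The program in (7) is concave and satisfies Slater's condition, so it equals its Lagrangian dual, which is attained. Write the multipliers as $\phi_i^2/2$ and $\psi_j^2/2$. For $c\ge0$, the supremum of $c\sqrt{AA'}-\phi_i^2A/2-\psi_j^2A'/2$ over $A,A'\ge0$ is zero if $\phi_i\psi_j\ge c$ and infinite otherwise. This proves (7).

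Averaging a feasible pair over the cells preserves feasibility and does not increase its value. Hence $K(\bar F)\le K(F)$.

Conversely, extend an optimal pair $\bar\phi,\bar\psi$ for $\bar F$ as step functions, and set

$$\phi^2=\bar\phi^2+\Delta^2/\epsilon+\epsilon,\qquad \psi^2=\bar\psi^2+\epsilon+\Delta^2/\epsilon .$$

Cauchy–Schwarz gives

$$\phi(y)\psi(y')\ge\bar\phi(y)\bar\psi(y')+|\Delta(y)|+|\Delta(y')|\ge y-y',$$

and the value rises by at most $2\epsilon$. ∎

In particular $0<K(F)<\infty$.

Now let $F$ be standard normal, with density $\varphi$. Since $z\le2e^{z/2-1}$, the pair $\phi(y)=\psi(-y)=\sqrt{2/e}\,e^{y/2}$ is feasible, and its value is $2/\sqrt e$. Conversely, every feasible pair has $\phi(z+1)\psi(z-1)\ge2$ for almost every $z$, so

$$\frac12\int(\phi^2+\psi^2)\,dF\ge\int\phi(z+1)\psi(z-1)\sqrt{\varphi(z+1)\varphi(z-1)}\,dz\ge\frac2{\sqrt e}.$$

### C.2 Part (a), Upper Bound

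Take $\phi,\psi$ from Lemma 3. Define $Z=\phi(\varepsilon)^2/(2V)$ when $V>0$ and $Z=\psi(\varepsilon)^2/(2|V|)$ when $V<0$.

We apply (3) with $D=\{v\ge\delta,\ v'\le-\delta\}$. On $D$,

$$y-y'\le\phi(y)\psi(y')\le\frac{|v'|\phi(y)^2}{2v}+\frac{v\,\psi(y')^2}{2|v'|}.$$

Off $D$,

$$v-v'\le2|v'|\mathbf 1\{v<\delta\}+2v\mathbf 1\{|v'|<\delta\}.$$

Integrating both against $\nu_U$ gives

$$\tau\le E\big(Z\,\mathbf 1\{|V|\ge\delta\}\mid U\big)+2|\tau|\,P(|V|<\delta\mid U).\tag{8}$$

Strata with $s>r_Y$ contribute $O(1)$ to $b$, by the dyadic sum in (5) started at $r_Y$. Using (8) on the others,

$$b\le E[Z;\ \delta\le|V|\le r_Y]+E[Z;\ |V|>r_Y,\ s\le r_Y]+2E[|\tau|;\ |V|<\delta]+O(1).$$

For fixed $\epsilon$, the second term is $O(1)$ by Cauchy–Schwarz, because $E[Z^2;|V|>r_Y]=O(1/r_Y)$ and $P(s\le r_Y)\lesssim r_Y$. The third term is $O(\delta^{-3/4}\delta^{3/4})=O(1)$ by Hölder's inequality and Lemma 1.

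Since $p$ is bounded and continuous at zero,

$$\int_\delta^{r_Y}p(\pm t)\,\frac{dt}t\sim p(0)\log(r_Y/\delta).$$

The first term is therefore at most $\{p(0)(K(F)+2\epsilon)+o(1)\}\log(r_Y/\delta)$. Let $\epsilon\to0$.

### C.3 Part (a), Lower Bound

Fix $0<p_1<p(0)$ and $\eta_0\le1/2$ with $p\ge p_1$ on $[-\eta_0,\eta_0]$. Put $\eta=\eta_1r_Y$ for a sufficiently small constant $\eta_1$. We split the law of $(V,\varepsilon)$ into three kinds of strata.

*Main strata.* Let $A,A'$ attain (7). For each $(i,j)$ whose summand is positive, put $\lambda=\sqrt{A_{ij}/A'_{ij}}$. Let $\Lambda\ge1$ bound all these $\lambda$ and their reciprocals. For $t\in[\Lambda\delta,\eta/\Lambda]$, form a stratum with

- mass $p_1A_{ij}\,dt$ at $V=t$, with $\varepsilon$ drawn from $F$ conditioned on cell $i$;
- mass $p_1A_{ij}\,dt/\lambda$ at $V=-\lambda t$, with $\varepsilon$ drawn from $F$ conditioned on cell $j$.

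These strata have mean zero and lie in $\delta\le|V|\le\eta$. They use density at most $p_1A_{ij}$ on the positive side and $p_1A_{ij}/\lambda^2=p_1A'_{ij}$ on the negative side. By the constraints in (7), they fit under the observed law.

For each stratum, mass times slope equals

$$p_1A_{ij}\Big(1+\frac1\lambda\Big)\frac{y_i-y_j}{(1+\lambda)t}\,dt=p_1(y_i-y_j)\sqrt{A_{ij}A'_{ij}}\ \frac{dt}t .$$

Their total contribution is $p_1K(\bar F)\log\{\eta/(\Lambda^2\delta)\}$.

*Leftover strata.* Consider the unused mass at each $v$ with $\delta\le|v|\le\eta$. Pair it with a point $v'$ of the opposite sign, where $|v'|$ is uniform on $[\eta_0/2,\eta_0]$. Give $v'$ the fraction $|v|/|v'|$ of the mass at $v$, with $\varepsilon\sim F$ there, and let the stratum record only $(v,v')$.

The density used at $v'$ is at most $4\eta/\eta_0^2\le p_1$. These strata have mean zero and variance $|vv'|\ge\delta^2$. Their slopes are at most $2|g(v)|/\eta_0$ in absolute value, so their contribution is at most $4E|\varepsilon|/\eta_0$ in absolute value.

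*The last stratum.* Everything else forms one stratum. It has mean zero and variance at least $3/4$, and in it $\varepsilon\sim F$ independently of $V$. Its slope is zero.

All strata satisfy linearity. Also $g=0$ when $|V|>\eta$, so $R_Y^2\le E[\varepsilon^2;|V|\le\eta]\le r_Y$. Thus

$$B(\delta,0,r_Y)\ge p_1\{K(F)-2\epsilon\}\log(r_Y/\delta)-O(1).$$

Divide by the logarithm, pass to the limit, and then let $\epsilon\to0$ and $p_1\to p(0)$. ∎

### C.4 Part (b)

*Upper bound.* We have $b^2\le r_Y\,Es^{-2}$. By (6) and Lemma 1, $P(s\le x)\lesssim w+x$. Fix $M>1$. Since $\delta=o(w)$, a dyadic sum eventually gives

$$E[s^{-2};\,s>M\delta]\lesssim w/(M\delta)^2 .$$

Let $q=P(s\le M\delta)=O(w)$. Then

$$E[V^2;\,s\le M\delta]\le r_T+M^2\delta^2q=(1+o(1))\,r_T .$$

Among events of probability $q$, an interval $\{|V|\le x\}$ minimizes the integral of $V^2$. That minimum is $(1+o(1))\,q^3/\{12p(0)^2\}$. Hence

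$$\delta^2Es^{-2}\le(1+o(1))\{12p(0)^2r_T\}^{1/3}+O(w/M^2).$$

Let $M\to\infty$.

*Lower bound.* Fix $0<p_1<p(0)$, and put

$$W=\Big(\frac{3r_T}{2p_1}\Big)^{1/3},\qquad \gamma^2=\frac{r_Y}{2p_1(W+\delta)}\to0 .$$

For each $m\in[-W,W]$, form a stratum with mass $p_1\,dm/2$ at each of $m\pm\delta$, where $g=\pm\gamma$. For each $t\in[W-\delta,W+\delta]$, form a stratum with mass $p_1\,dt/2$ at each of $\pm t$, where $g=\mp\gamma$.

Together these strata have density $p_1$ on $[-W-\delta,W+\delta]$, and $E(g\mid V)=0$. Put the remaining mass in one stratum with $g=0$, and apply Lemma 2. Eventually $s\ge\delta$, $R_T^2=r_T$, $R_Y^2=r_Y$, and

$$b\ge\frac{2p_1W\gamma}{\delta}-\frac{2p_1\delta\gamma}{W-\delta}\sim\frac{(12p_1^2r_T)^{1/6}\,r_Y^{1/2}}{\delta}.$$

Let $p_1\to p(0)$. ∎

### C.5 Corollary 1

For (a), the nested blocks give an arbitrarily large bias as $\delta\to0$. Multiplying $g$ by numbers in $[-1,1]$ gives every bias of smaller absolute value.

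For (b), Proposition 2 gives

$$B(\delta,r,r)\asymp\log\big(1+\sqrt{r/\delta}\big)+r^{2/3}/\delta .$$

So $B(\delta,r,r)<f$ when $r$ is a small multiple of $\min\{f^2\delta,(f\delta)^{3/2}\}$. Since $f\le1$, we also have $B(\delta,r,r)\ge f$ when $r$ is a large multiple of either quantity. Such $r$ is at most one for small $\delta$.

For (c), take $r=z\delta^{3/2}$ with $z>0$ fixed. Proposition 3(b) applies and gives $B(\delta,r,r)\to\{12p(0)^2\}^{1/6}z^{2/3}$. The claim follows because $B$ is monotone in $r$. ∎

## D Proof of Proposition 4

Let $h_x(v)=v/(v^2+x^2)$ and $H_x=E\{h_x(V)\mid U\}$. Independence and linearity give

$$0=E\,\varepsilon h_x(V)=E(aH_x)+E\,\frac{\tau V^2}{V^2+x^2}.$$

By dominated convergence, $b=-\lim_{x\to0}E(aH_x)$. Symmetric strata have $H_x=0$, which proves the first claim.

For the second, let $q_U$ be the density of $V$ in a stratum. It is positive and continuous at its mean, zero. Fatou's lemma gives

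$$E\{|a|\,q_U(0)\}\le\liminf_{x\to0}\frac{E[\,|g|;\ |V|\le x]}{2x}\le p(0)\,E|\varepsilon| .$$

It remains to show that $|H_x|\le\mathrm{Ei}(1)\,q_U(0)$ for every $x>0$.

Rescaling the argument of $q_U$ only changes $x$. We may therefore work with a log-concave function $q$ satisfying $q(0)=1$ and $\int_0^\infty t\,q(\pm t)\,dt=1$. A supporting line of $\log q$ gives $q(t)\le e^{-\lambda t}$, and the normalization forces $\lambda\le1$. Thus $q(-t)\le e^t$ for $t>0$.

On $t>0$, consider the two functions

$$e^t\mathbf 1\{t\le1\}-q(-t)\qquad\text{and}\qquad q(t)-e^{-t}.$$

Each is first nonnegative and then nonpositive. For the second, this holds because $\log q(t)+t$ is concave and vanishes at zero. Each also integrates to zero against $t\,dt$. Since $h_x(t)/t$ is decreasing, both have nonnegative integrals against $h_x$. Adding them,

$$-\int_{\mathbb R}q\,h_x\le\int_0^\infty\frac{e^t\mathbf 1\{t\le1\}-e^{-t}}{t}\cdot\frac{t^2}{t^2+x^2}\,dt\le\frac{\mathrm{Ei}(1)}{1+x^2}.$$

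The last step holds because the first factor integrates to $\mathrm{Ei}(1)$ and changes from positive to negative at $t=1$, while the second factor is increasing. Reflecting $q$ gives the opposite inequality. ∎
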